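\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf 1}
\newcommand{\RR}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Action Selection in Population Network Games:\\When Heterogeneity Vanishes and How Fast}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents who observe the same payoffs are expected to forget the differences among their initial regrets. We show that this depends on the function that turns regrets into policies, and we determine how. To each selection function we attach an index $\gamma\le1$, defined through the densities that every payoff vector leaves invariant. For analytic selection functions, the worst-case decay exponent of the regret variance over all population network games is exactly $2\max\{\gamma,0\}$. Barring degenerate rest points, heterogeneity vanishes in every game if and only if $\gamma\ge0$. When $\gamma<0$, there is a three-population game in which arbitrarily similar agents split into classes with different long-run earnings. With three or more actions, this failure is generic. Among the rules that weight each action by an increasing analytic function of its regret, softmax is the only one with decay exponent $2$ for every number of actions.
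\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{odels} of learning in large populations often replace each population by one representative agent. This is justified when learning itself erases the differences between individuals. For smooth fictitious play, such results were proved by Fudenberg and Takahashi~\cite{FT} and by Hu, Soh and Piliouras~\cite{HSP}. Heterogeneity can survive under Q-learning~\cite{HLLS} and experience-weighted attraction~\cite{NS}, where an agent's feedback depends on the action it takes.

Regret-based learning~\cite{HM00,HM01} with full feedback seems to belong to the first group, since all members of a population see the same payoff vector. Building on~\cite{Wang}, Hu et al.~\cite{Hu} modelled the distribution of regrets in a population network game (PNG) by a continuity equation. They found that its variance equals $\sigma^2/t^2$, where $\sigma^2$ is the initial variance, and concluded that consensus forms for every continuously differentiable action selection function.

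However, their equation moves each agent by the \emph{population's mean} instantaneous regret. In the algorithm it models, each agent subtracts \emph{its own} payoff. Its regrets therefore affect its policy, which affects its earnings, which in turn affect its regrets. Softmax ignores common shifts of the regrets and so cuts this loop. Most selection functions do not. This leads to the question of this paper: \emph{which selection functions make heterogeneity vanish in every population network game, and at what rate?}

\emph{\textbf{Our model.}} We use the games and the individual regrets of~\cite{Hu}, with an arbitrary smooth selection function $\phi$. Members of a population use the same $\phi$, receive the same payoff vector, and face no noise. They differ only in their initial regrets.

\emph{\textbf{Our Approach \& Contributions.}} A payoff vector $u$ moves regrets along a vector field $X_u$. We ask whether a single density $m$ is invariant under all these fields. The radial decay of such a density defines the index $\gamma(\phi)$.

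That an invariant density can certify consensus is a contraction argument~\cite{LS}; invariance is the analogue of the Killing condition in~\cite{MS}. Duvall and Sontag~\cite{DS} showed that contraction of an unforced system need not survive periodic forcing, and that contraction under all constant inputs restricts the metric. Our main work is the converse for regret dynamics: consensus in all games forces suitable densities to exist. The proof adapts Lie saturation from control theory~\cite{Jur}, the signed-ratio condition of Quah and Strulovici~\cite{QS}, and the embedding of flows in recurrent networks~\cite{FN}. We know of no earlier necessary condition on a selection function for consensus.

Our contributions are the following.
\begin{itemize}
\item We find the exact worst-case decay exponent of every analytic selection function, and a necessary and sufficient condition for consensus when rest points are nondegenerate (Theorems~\ref{thm:decay} and~\ref{thm:main}).
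\item We show that the true variance law for softmax is $(\ln t)^2/t^2$ (Theorem~\ref{thm:log}).
\item We prove that, with at least three actions, a generic selection function sustains heterogeneity in some game (Theorem~\ref{thm:generic}).
\item We give two characterizations of softmax by vanishing heterogeneity (Theorem~\ref{thm:luce}).
\end{itemize}

\section{Preliminaries}

\subsection{Population Network Games}

A PNG places a continuum of agents at each vertex $i$ of a finite graph. Population $i$ has a finite action set, a set of neighbors $V_i$, and a payoff matrix $\mathbf A_{ij}$ for each $j\in V_i$. If $\bar x_j$ is the mean policy of population $j$, all agents of population $i$ receive the payoff vector
\[
u_i=\frac1{|V_i|}\sum_{j\in V_i}\mathbf A_{ij}\bar x_j .
\]
We follow one population, with $n\ge2$ actions, and drop its index. The other populations may have their own selection functions.

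\subsection{Regret Matching with a General Selection Function}

A \emph{selection function} is a smooth map $\phi$ from $\RR^n$ to the probability simplex. An agent with average regret $R$ plays $x=\phi(R)$. Its instantaneous regret is
\[
X_u(R)=u-\ip{\phi(R)}{u}\one ,
\]
and it updates by
\begin{equation}\label{eq:disc}
R^{t+1}=R^t+\frac{X_{u^t}(R^t)-R^t}{t+1},\qquad t\ge1 .
\end{equation}
Unless stated otherwise we work, like~\cite{Hu}, in the continuous-time limit. With a dot for the derivative in $\tau=\ln t$, this is
\begin{equation}\label{eq:ode}
\dot R=X_{u(\tau)}(R)-R .
\end{equation}
The initial regret $R_0$ is drawn from a distribution with finite variance, and $\Var(R)=\mathbb E|R-\mathbb ER|^2$. We say that \emph{heterogeneity vanishes} if $\Var(R)\to0$. Statements about every PNG include all such initial distributions.

We decompose $R=y+c\one$ with $y\in H=\one^\perp$, and call the lines $y+\RR\one$ \emph{fibers}. The derivative along a fiber is $D=\sum_a\partial/\partial R_a$. Adding a multiple of $\one$ to $u$ does not change $X_u$. Taking $u\in H$, we can write \eqref{eq:ode} as
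\begin{equation}\label{eq:split}
\dot y=u-y,\qquad \dot c=-\ip{\phi(y+c\one)}{u}-c .
\end{equation}

\section{Modelling Heterogeneity in Population Network Games}\label{sec:model}

By \eqref{eq:split}, differences in $y$ shrink exactly like $1/t$. This component obeys the law of~\cite{Hu}. The other component records earnings: for two agents,
\begin{equation}\label{eq:earn}
t\,(c-c')=c_0-c_0'-\int_1^t\ip{x-x'}{u}\,ds .
\end{equation}
Any lasting heterogeneity is thus a lasting inequality in average payoffs.

The density $\varrho$ of regrets satisfies the continuity equation
\[
\partial_\tau\varrho+\dv(\varrho X_u)=\dv(\varrho R).
\]
The game enters only through the transport term $\dv(\varrho X_u)$. We look for a weight on which no game can act.

\begin{definition}[Invariant Density]
A smooth function $m:\RR^n\to(0,\infty)$, not necessarily integrable, is an invariant density of $\phi$ if $\dv(mX_u)=0$ for all $u$. Equivalently,
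\begin{equation}\label{eq:inv}
\nabla m=D(m\phi).
\end{equation}
\end{definition}

\begin{definition}[Consensus Index]
Let $\kappa_m(R)=1+\ip{R}{\nabla\ln m(R)}$, and put
\[
\gamma_b(\phi)=\sup_m\ \min_{R\in[-b,b]^n}\kappa_m(R),\qquad \gamma(\phi)=\inf_{b>0}\gamma_b(\phi).
\]
The supremum runs over invariant densities and is $-\infty$ if there are none.
\end{definition}

Since $\kappa_m(0)=1$, the index is at most $1$.

Equation \eqref{eq:inv} can be solved for $\phi$. Choose a smooth $Q$ with $DQ=m$. Then $g=m\phi-\nabla Q$ satisfies $Dg=0$ and $\ip g\one=0$, so
\begin{equation}\label{eq:normal}
\phi(R)=\frac{\nabla Q(R)+g(y)}{DQ(R)},\qquad g:H\to H,\quad DQ>0 .
\end{equation}
Conversely, any $\phi$ of this form has the invariant density $DQ$. Two familiar families appear. The case $g=0$ gives potential-based rules of the kind studied by Hart and Mas-Colell~\cite{HM01}. The case $Q=c$ gives the \emph{shift-invariant} rules, those with $D\phi=0$, such as softmax and probit. They have $m=1$ and $\gamma=1$.

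\begin{theorem}[Variance Bound]\label{thm:decay}
Suppose that $\max_au_a-\min_au_a\le b$ at all times, and let $0<\beta<\gamma_b(\phi)$. Then the variances of the regrets and of the policies are $O(t^{-2\beta})$, under both \eqref{eq:disc} and \eqref{eq:ode}.
\end{theorem}

The endpoint $\beta=\gamma_b$ cannot be included, even for softmax.

\begin{theorem}[Logarithmic Correction]\label{thm:log}
Let $\phi$ be shift-invariant and let the initial regrets be bounded. Then $\Var(R)=O((\ln t)^2/t^2)$ in every PNG. If $u$ is constant in time and $G(R)=\ip{\phi(R)}u$, then
\[
\lim_{t\to\infty}\frac{t^2}{(\ln t)^2}\Var(R)=n\,\Var\ip{\nabla G(u)}{R_0}.
\]
For softmax the limit is positive whenever $u\notin\RR\one$ and $R_0$ has a nonsingular covariance matrix.
\end{theorem}

Both proofs are in Appendix~\ref{app:A}. Softmax policies depend only on $y$, so the correction does not affect the consensus of softmax policies found in~\cite{Hu}.

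\section{Consensus Analysis for Analytic Selection Functions}\label{sec:main}

We now show that the index is sharp. Put $v(R)=\ip{\phi(R)}R$. A point is stationary for \eqref{eq:ode} under some constant payoff exactly when $v(R)=0$; one can take $u=R$. We call such a point a \emph{rest point}. Its \emph{rate} of attraction along the fiber is $Dv(R)$.

\begin{definition}[Regular Selection Function]
The function $\phi$ is regular if no rest point has rate zero.
\end{definition}

From \eqref{eq:inv} we get
\begin{equation}\label{eq:mv}
D(mv)=m\kappa_m .
\end{equation}
At a rest point, therefore, $Dv=\kappa_m$ for every invariant density. In particular, $\gamma(\phi)>0$ implies regularity.

\begin{theorem}[Classification of Selection Functions]\label{thm:main}
Let $\phi$ be real-analytic.
\begin{enumerate}
\item[(a)] If $\gamma(\phi)<0$, there is a PNG on a path of three populations in which heterogeneity persists. The first two populations use softmax, from prescribed initial regrets, and the third uses $\phi$. There are $\delta>0$ and open sets $O_+,O_-\subset\RR^n$ with a common boundary point $R^*$ such that any two agents of the third population starting in $O_+$ and $O_-$ satisfy
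\[
\liminf_{t\to\infty}\,(c-c')\ge\delta .
\]
\item[(b)] If $\gamma(\phi)\ge0$ and $\phi$ is regular, heterogeneity vanishes in every PNG.
\item[(c)] The supremum of the $\beta\ge0$ such that $\Var(R)=O(t^{-2\beta})$ in every PNG equals $\max\{\gamma(\phi),0\}$.
\end{enumerate}
\end{theorem}

In case (a), $\liminf\Var(R)>0$ for every nondegenerate normal initial distribution, however small its variance. By \eqref{eq:earn}, the two classes have different long-run earnings, and the time average of $|x-x'|$ stays bounded away from zero.

\begin{proof}[\textbf{Proof Sketch}]
The complete proof is in Appendix~\ref{app:B}. It has three steps.

(1) \textbf{From the Index to a Periodic Payoff Stream.} Consider a $T$-periodic solution of \eqref{eq:ode} under a bounded $T$-periodic payoff stream. The period map has the multiplier $e^{-T}$ in the variables $y$, and a multiplier $e^{-\rho T}$ along the fiber. We call $\rho$ the \emph{rate} of this periodic orbit.

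\begin{lemma}\label{lem:orbit}
Let $\phi$ be analytic, $\beta\ge0$ and $\gamma(\phi)<\beta$. Then there is a rest point of rate less than $\beta$, or a periodic orbit of nonzero rate less than $\beta$.
\end{lemma}

Fast payoff oscillations move regrets along the Lie brackets of the fields $X_u$. Suppose that no orbit as in the lemma exists. If some bracket is nonzero, the divergences of these fields define a closed one-form, whose primitive is $\ln m$. If all brackets vanish, we obtain $m$ by convex separation.

(2) \textbf{From the Stream to a Game.}

\begin{lemma}\label{lem:game}
Suppose that $\phi$ has a periodic orbit of rate $\rho\ne0$, and let $\varepsilon>0$. There is a PNG on a path of three populations in which two homogeneous softmax populations send periodic payoffs to the third, and under these payoffs $\phi$ has a periodic orbit of rate within $\varepsilon$ of $\rho$.
\end{lemma}

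(3) \textbf{From the Game to the Variance.} The dynamics preserves order on fibers. An orbit of negative rate therefore separates the population, and an orbit of small positive rate slows consensus. Part (b) follows by using the function $Q$ in \eqref{eq:normal} to measure the distance between agents.
\end{proof}

Appendix~\ref{app:robust} shows that the failure in (a) survives small heterogeneity in the other populations, and that it occurs in discrete time from a late start. It also gives a game in which every population uses $\phi$, provided that $\phi'(0)$ does not vanish on $\phi(0)^\perp$.

For $n\ge3$ the system \eqref{eq:inv} is overdetermined. Write $\sigma_\lambda(R)_a=e^{\lambda R_a}/\sum_{a'}e^{\lambda R_{a'}}$ for softmax.

\begin{theorem}[Generic Persistence]\label{thm:generic}
Let $n\ge3$ and $0<\lambda_1<\lambda_2$, and let $\chi:\RR\to[0,1]$ be analytic and nonconstant. Then
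\begin{equation}\label{eq:two}
\phi^\circ(R)=(1-\chi(c))\,\sigma_{\lambda_1}(R)+\chi(c)\,\sigma_{\lambda_2}(R)
\end{equation}
has $\gamma(\phi^\circ)=-\infty$. Moreover, $\gamma=-\infty$ on an open dense subset of the analytic selection functions, in the topology of $C^3$ convergence on compact sets.
\end{theorem}

Finally, we consider the \emph{Luce rules} $\phi^f_n(R)_a=f(R_a)/\sum_{a'}f(R_{a'})$. They are the usual smooth relatives of regret matching, which has $f(s)=\max\{s,0\}$.

\begin{theorem}[Rigidity of Softmax]\label{thm:luce}
Let $f:\RR\to(0,\infty)$ be analytic with $f'>0$.
\begin{enumerate}
\item[(a)] We have $\gamma(\phi_n^f)=1$ for all $n$ if and only if $f(s)=Ce^{\lambda s}$.
\item[(b)] If $f$ is log-concave and not exponential, then $\phi^f_n$ has a rest point of negative rate for some $n$. Hence softmax is the only log-concave Luce rule in this class for which heterogeneity always vanishes.
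\item[(c)] If $(sf(s))'>0$ for all $s$, then $\gamma_b(\phi^f_n)>0$ for all $b$ and $n$.
\end{enumerate}
\end{theorem}

\section{Examples}

\subsection{Two Smoothings of Regret Matching}

The functions $\ln(1+e^s)$ and $(s+\sqrt{1+s^2})/2$ are both standard smoothings of $\max\{s,0\}$. The first is log-concave, so it sustains heterogeneity in some game. The second satisfies $(sf)'=f\cdot(1+s/\sqrt{1+s^2})>0$. For it, the variance decays polynomially in every game.

\subsection{Zero-Sum and Potential Games}

Let $f(s)=1/(1+e^{-s})$, $n=13$, and $R=(\ln12)(1,-1,\dots,-1)$. The first action has probability $1/2$, so $v(R)=0$. The rate is
\[
1-\tfrac{11}{26}\ln12\approx-0.051 .
\]
Give the population the payoff $R_a$ for action $a$, whatever its opponent does, and give the opponent $-R_a$. This game is both zero-sum and potential. Agents who start on opposite sides of $R$ on its fiber never merge.

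\subsection{An Adaptive Temperature}

An agent using \eqref{eq:two} mixes two temperatures according to its mean regret. We have $Dv=1+\chi'(c)\ip{\sigma_{\lambda_2}-\sigma_{\lambda_1}}{y}$ and $0\le\max_ay_a-\ip{\sigma_\lambda}y\le(\ln n)/\lambda$. So if $|\chi'|<\lambda_1/\ln n$, every constant payoff has exactly one rest point, and that point is stable. For $n\ge3$, heterogeneity nevertheless persists in some game, however small $\chi$ is. Testing a rule against constant payoffs is therefore not enough.

\section{Discussion}

Common feedback does not by itself produce consensus among regret-based learners. For an analytic rule, consensus in all games requires the form \eqref{eq:normal}, and the invariant densities then determine the decay exponent. Softmax attains the best exponent, but with three or more actions, arbitrarily small perturbations of it lose consensus in some game.

The classification has three limits. First, when $\gamma(\phi)=0$ and a rest point has rate zero, we determine the exponent but not whether the variance always tends to zero. Second, the games may have large payoffs. Equivalently, payoffs lie in $[0,1]$ and agents play $\phi(\lambda R)$ with arbitrary $\lambda$. For a fixed payoff range, Theorem~\ref{thm:decay} gives only a sufficient condition. Third, the converse uses analyticity, and nonsmooth rules such as classical regret matching are not covered.

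\appendices

\section{Omitted Proofs in Section~\ref{sec:model}}\label{app:A}

\subsection{Proof of Theorem~\ref{thm:decay}}

Choose an invariant density $m$ and $b'>b$ such that $\kappa_m\ge\beta$ on $K=[-b',b']^n$. Note that $\beta<1$. In both time models, the regret at time $t$ equals $R_0/t+(1-1/t)r$ for some $r\in[-b,b]^n$. The cube $K$ is forward invariant, and an agent is in $K$ by a time $t_1$ with $t_1\asymp1+|R_0|$.

Consider a solution that is in $K$ at time $t_1$. Let $\eta+\zeta\one$, with $\eta\in H$, solve the linearized equation and have norm one at $t_1$. Then $|\eta|\le t_1/t$ and
\[
\dot\zeta=-(1+\ip{D\phi}u)\zeta+O(|\eta|).
\]
Equation \eqref{eq:inv} gives $X_u\ln m=\ip{D\phi}u$, so $\frac d{d\tau}\ln m=\ip{D\phi}u+1-\kappa_m$. Thus $z=m\zeta$ satisfies
\[
\dot z=-\kappa_mz+O(t_1/t).
\]
In discrete time, a Taylor expansion of $m$ gives instead
\[
z_{t+1}=\Big(1-\frac{\kappa_m}{t+1}+O(t^{-2})\Big)z_t+O(t_1/t^2).
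\]
In both cases $|z|=O((t_1/t)^\beta)$. Integrating along a segment in $K$, we find that any two solutions in $K$ at time $t_1$ are within $C(t_1/t)^\beta$ of each other for $t\ge t_1$. The constant does not depend on $t_1$.

Let $\hat R$ be the solution starting at $0$. For $t\le t_1$ we have $|R-\hat R|\le Ct_1/t$. Hence $|R-\hat R|\le C(1+|R_0|)t^{-\beta}$ at all times. Squaring and averaging proves the bound for regrets. Since $\phi$ is bounded and locally Lipschitz, and $\hat R$ is bounded, we also have $|\phi(R)-\phi(\hat R)|\le C|R-\hat R|$. \qed

\subsection{Proof of Theorem~\ref{thm:log}}

For two agents, $y-y'=e^{-\tau}(y_0-y_0')$ and
\[
e^\tau(c-c')=c_0-c_0'-\int_0^\tau e^s\ip{\phi(y)-\phi(y')}u\,ds .
\]
The integrand is uniformly bounded. If $u\in H$ is constant, then $y,y'\to u$, and the integrand converges uniformly to $\ip{\nabla G(u)}{R_0-R_0'}$. Both claims follow from
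\[
\Var(R)=\tfrac12\,\mathbb E\big[|y-y'|^2+n(c-c')^2\big]
\]
for independent agents. For softmax, $\partial_aG(u)=\lambda\sigma_\lambda(u)_a(u_a-G(u))$, so $\nabla G(u)\ne0$ when $u\notin\RR\one$. \qed

\section{Omitted Proofs in Section~\ref{sec:main}}\label{app:B}

\subsection{Kicks and Brackets}

Let $\mathcal E$ be the vector field $\mathcal E(R)=R$. A \emph{kick} is the time-one flow of a field $X_u$ with $u\in H$; these fields are bounded, hence complete. A kick translates $y$ by $u$ and maps each fiber increasingly onto a fiber.

Let $\mathfrak L$ be the Lie algebra generated by the $X_u$. The $H$-component of $X_u$ is constant, so every bracket has the form $q\one$ for a function $q$. Let $\mathfrak V$ be the linear span of the functions $q$ that arise from iterated brackets. We have
\begin{equation}\label{eq:bracket}
[X_u,q\one]=(X_uq+q\ip{D\phi}u)\one .
\end{equation}
An invariant density is preserved by all of $\mathfrak L$. In particular,
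\begin{equation}\label{eq:mq}
D(mq)=0\qquad(q\in\mathfrak V).
\end{equation}
For analytic $\phi$ we distinguish two cases.

\emph{The nonintegrable case: $\mathfrak V\ne0$.} Let $N$ be the common zero set of $\mathfrak V$. By \eqref{eq:bracket}, the ideal of analytic functions generated by $\mathfrak V$ is stable under each $X_u$. So all derivatives $X_u^jq$ vanish on $N$. By analyticity, $N$ is invariant under kicks, as in~\cite{Nag}. Kicks connect any two fibers and $N\neq\RR^n$, so $N$ contains no whole fiber.

\emph{The integrable case: $\mathfrak V=0$.} Kicks commute, and $(y,p)\mapsto\exp(X_y)(p\one)$ is a diffeomorphism from $H\times\RR$ onto $\RR^n$. The second coordinate $P$ of its inverse is preserved by kicks. Hence $P$ is a \emph{potential}, meaning that $\nabla P=m_0\phi$ with $m_0=DP>0$.

The following facts hold for any potential $P$. Applying $D$ shows that $m_0$ satisfies \eqref{eq:inv}. Kicks act transitively on each level set of $P$, and in the coordinates $(y,p)$, with $p=P(R)$, they are translations of $y$. The quotient of two invariant densities is preserved by kicks. The invariant densities are therefore exactly the functions $m=e^{h(P)}m_0$ with $h$ smooth. Put $w=m_0v=\mathcal EP$, and let a prime on $w$ denote $\partial_p$. By \eqref{eq:ode} and \eqref{eq:mv},
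\begin{equation}\label{eq:int}
\dot p=-w(y,p),\qquad \kappa_{m_0}=w',\qquad \kappa_m=w'+h'(p)\,w .
\end{equation}
Suppose that $\gamma(\phi)\ge\beta$, and take two points on one level set with values $w_1>0>w_2$. For each $\varepsilon>0$, some number $\mu=h'(p)$ satisfies $w_j'+\mu w_j\ge\beta-\varepsilon$ for $j=1,2$. Eliminating $\mu$ and letting $\varepsilon\to0$ gives
\begin{equation}\label{eq:ratio}
\frac{w_1'-\beta}{w_1}\ge\frac{w_2'-\beta}{w_2}.
\end{equation}
For $\beta=0$ this is the differential form of the condition in~\cite{QS}.

\subsection{Proof of Lemma~\ref{lem:orbit}}

Assume that all rest points, and all periodic orbits of nonzero rate, have rate at least $\beta$. We prove that $\gamma(\phi)\ge\beta$. Put $\Lambda=\{0\}\cup[\beta,\infty)$.

\emph{Step 1: attainable fields.} A \emph{wait} of length $s$ is the map $R\mapsto e^{-s}R$, which is the flow of \eqref{eq:ode} with zero payoff. Call a smooth field $\Xi$ \emph{attainable} if there are finite compositions $F_s$ of kicks and waits, of total waiting time $s$, such that
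\[
F_s=\mathrm{id}+s\,\Xi+o(s)\quad\text{in }C^1_{\rm loc}\text{ as }s\downarrow0 .
\]
By composing and conjugating such maps, we see that attainable fields form a convex set that is invariant under kicks.

Every field $Y-\mathcal E$ with $Y\in\mathfrak L$ is attainable. To see this, we use the commutator formula~\cite[Theorem~3.16]{KMS}: if $Y$ is an iterated bracket of $j$ smooth fields, the corresponding iterated commutator of their time-$r$ flows is smooth in $(r,R)$ and equals $\mathrm{id}+r^jY+O(r^{j+1})$. Take $r=s^{1/j}$. Scalar factors can be absorbed into one payoff vector, and sums are obtained by composition. Finally, append a wait of length $s$.

We claim that for attainable $\Xi$,
\begin{equation}\label{eq:key}
\Xi(R)=0\ \text{ and }\ D\Xi(R)=-k\one\quad\Longrightarrow\quad k\in\Lambda .
\end{equation}
Let $k\ne0$. The $H$-component of $\Xi$ is a constant minus $y$, so its Jacobian at $R$ has eigenvalues $-1$ and $-k$. This nondegenerate zero persists as a zero of $(F_s-\mathrm{id})/s$. Thus $F_s$ has a fixed point whose multiplier along the fiber is $1-ks+o(s)$.

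Fix a small $s$, and replace each kick $\exp X_u$ by the flow of \eqref{eq:ode} with payoff $u/\varepsilon$ for time $\varepsilon$. This is the time-one flow of $X_u-\varepsilon\mathcal E$, which tends to the kick in $C^1_{\rm loc}$ as $\varepsilon\to0$. The fixed point persists again. We obtain periodic orbits with rates arbitrarily close to $k$, which proves \eqref{eq:key}. In particular,
\begin{equation}\label{eq:keyY}
Y\in\mathfrak L\ \text{ and }\ Y(R)=R\quad\Longrightarrow\quad1-\dv Y(R)\in\Lambda .
\end{equation}

\emph{Step 2: the nonintegrable case.} We first show that $N$ is empty. Choose $q\in\mathfrak V$ such that $\hat q(c)=q(c\one)$ is not identically zero. Where $\hat q(c)\ne0$, apply \eqref{eq:keyY} at $c\one$ to a constant multiple of $q\one$. This gives
\[
c\,\hat q'(c)/\hat q(c)\le1 .
\]
Suppose that $\hat q$ has a zero of order $j$ at $c_0$. Near $c_0$ the left side equals $jc/(c-c_0)+O(|c|)$, which forces $c_0=0$ and $j=1$. But then $Y=2q\one/\hat q'(0)$ violates \eqref{eq:keyY} at $R=0$. So $N$ misses the fiber $\RR\one$. Being invariant under kicks, it is empty.

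Consequently, the evaluation map $\mathfrak L\to\RR^n$ is onto at every $R$. Choose $Y_0\in\mathfrak L$ with $Y_0(R)=R$. If $Y\in\mathfrak L$ and $Y(R)=0$, then \eqref{eq:keyY} applies to $Y_0+rY$ for all real $r$, so $\dv Y(R)=0$. Therefore
\[
\alpha(Y)=-\dv Y\qquad(Y\in\mathfrak L)
\]
defines a one-form $\alpha$ on $\RR^n$. It is smooth, as one sees in a local frame taken from $\mathfrak L$. It is closed, because
\[
d\alpha(Y,Z)=-Y\dv Z+Z\dv Y+\dv[Y,Z]=0 .
\]
Hence $\alpha=d\ln m$ for some smooth $m>0$, and $\dv(mY)=0$ for all $Y\in\mathfrak L$. Moreover, $\kappa_m(R)=1-\dv Y_0(R)\in\Lambda$. Since $\kappa_m$ is continuous and $\kappa_m(0)=1$, we get $\kappa_m\ge\beta$ everywhere.

\emph{Step 3: the integrable case.} Fix $y_1,y_2\in H$ and write $w_j=w(y_j,\cdot)$. We claim that for $\theta\in[0,1]$,
\begin{equation}\label{eq:chord}
\theta w_1(p)+(1-\theta)w_2(p)=0\quad\Longrightarrow\quad k:=\theta w_1'(p)+(1-\theta)w_2'(p)\ge\beta .
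\end{equation}
Conjugating $X_{y_j}-\mathcal E$ by a kick shows that the field $(-y,-w(y+y_j,p))$ is attainable. The convex combination of these two fields vanishes at $(0,p)$, so \eqref{eq:key} gives $k\in\Lambda$. This proves the claim if $\beta=0$.

Let $\beta>0$. Each $w_j$ changes sign, and its zeros are rest points, where $w_j'=Dv\ge\beta$. So $w_j$ has a unique zero $p_j$. If $p_1=p_2$, the claim is immediate. Otherwise, the hypothesis of \eqref{eq:chord} holds exactly for $p$ between $p_1$ and $p_2$, with $\theta=w_2/(w_2-w_1)$. On this interval $k$ is continuous, takes values in $\Lambda$, and is at least $\beta$ at the endpoints. This proves \eqref{eq:chord}.

Now fix a closed ball $B\subset H$ and $\beta'<\beta$. For each $p$, the set $\{(w,w')(y,p):y\in B\}$ is compact and connected. By Fenchel's theorem~\cite{Egg}, every point in the convex hull of such a planar set lies on a segment joining two of its points. By \eqref{eq:chord}, the hull misses the ray $\{0\}\times(-\infty,\beta']$. Strict separation gives numbers $a_1$ and $a_2\ge0$ with
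\[
a_1w+a_2(w'-\beta')>0\quad\text{on }B\times\{p\}.
\]
By compactness we may take $a_2>0$. Then $\mu=a_1/a_2$ satisfies $w'+\mu w>\beta'$ on $B\times\{p\}$, and also for nearby $p$. A partition of unity gives a smooth $\mu(p)$ that works for all $p$. Take $h'=\mu$ in \eqref{eq:int}. Since $B$ and $\beta'$ were arbitrary, $\gamma(\phi)\ge\beta$. \qed

\subsection{Proof of Lemma~\ref{lem:game}}

By Gronwall's inequality, the period map depends continuously, in $C^1_{\rm loc}$, on the period $T$ and on the rescaled stream $u(T\,\cdot)\in L^1[0,1]$. An orbit of nonzero rate is a nondegenerate fixed point. It therefore persists, with a nearby rate, under small changes of these data. In particular, we may assume that $u$ is smooth.

Let $J$ be the rotation of $\RR^2$ by a right angle, let $\omega=2\pi/T$, and put
\[
G(\xi)=\xi+\omega J\xi+\tfrac12(1-|\xi|^2)\xi .
\]
The equation $\dot\xi=G(\xi)-\xi$ has the hyperbolic attracting cycle $\xi^*(\tau)=(\cos\omega\tau,\sin\omega\tau)$. Choose a smooth $U:\RR^2\to\RR^n$ with $U(\xi^*(\tau))=u(\tau)$.

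The exponentials $e^{\ip b\xi}$, $b\in\RR^2$, span a dense subspace of $C^1$ on the disc $|\xi|\le2$, since their derivatives in $b$ at $0$ give all monomials. Also, for $b_1,\dots,b_M\in\RR^2$,
\[
\frac1\epsilon\cdot\frac{\epsilon\,e^{\ip{b_j}\xi}}{1+\epsilon\sum_le^{\ip{b_l}\xi}}\longrightarrow e^{\ip{b_j}\xi}\quad\text{in }C^1\text{ as }\epsilon\downarrow0 .
\]
The second factor is a coordinate of $\sigma_1(\mathbf B\xi+z)$, where $\mathbf B$ has rows $0,b_1,\dots,b_M$ and $z=(0,\ln\epsilon,\dots,\ln\epsilon)$. So we can choose $\mathbf B$, $z$ and matrices $\mathbf A,\mathbf C$ such that
\[
\tilde G(\xi)=\mathbf A\sigma_1(\mathbf B\xi+z),\qquad \tilde U(\xi)=\mathbf C\sigma_1(\mathbf B\xi+z)
\]
are arbitrarily $C^1$-close to $G$ and $U$ on the disc. Then $\dot\xi=\tilde G(\xi)-\xi$ has a cycle $\tilde\xi$ whose period and parametrization are close to those of $\xi^*$.

On the path $1$--$2$--$3$, set
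\[
\mathbf A_{12}=\mathbf{BA}+z\one^\top,\quad \mathbf A_{21}=2\mathbf A_{12},\quad \mathbf A_{23}=0,\quad \mathbf A_{32}=\mathbf C .
\]
Let populations $1$ and $2$ use $\sigma_1$ and start at $\mathbf B\tilde\xi(0)+z$. Substitution in \eqref{eq:ode} shows that their regrets equal $\mathbf B\tilde\xi(\tau)+z$ modulo $\one$. Population $3$ receives the periodic stream $\tilde U(\tilde\xi(\tau))$, which is as close to $u$ as required. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Part (a).} Apply Lemma~\ref{lem:orbit} with $\beta=0$; a rest point is also a periodic orbit. Lemma~\ref{lem:game} then gives a game with a periodic orbit of negative rate. Let $R^*=y^*+c^*\one$ be its initial point. The period map has the form
\[
F(y,c)=\big(y^*+e^{-T}(y-y^*),\ \psi(y,c)\big),
\]
where $\partial_c\psi>0$, $\partial_c\psi(R^*)>1$, and $\psi-e^{-T}c$ is bounded. Choose $\delta_0>0$ such that $|\psi(y^*,c)-c^*|>|c-c^*|$ whenever $0<|c-c^*|\le\delta_0$. For large $M$ and small $\eta$, the map $F$ sends the closure of each box
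\[
\mathcal B_\pm=\{|y-y^*|<\eta,\ \ \delta_0<\pm(c-c^*)<M\}
\]
into that box. The sets $O_\pm=\bigcup_{j\ge0}F^{-j}(\mathcal B_\pm)$ are open, and they contain $R^*\pm s\one$ for $0<s\le\delta_0$.

At the times $jT$, a solution from $O_+$ approaches the compact segment $\{R^*+s\one:\delta_0\le s\le M\}$. The flow preserves strict order on fibers. So, over one period, the image of this segment stays a positive distance above the periodic orbit. Likewise, solutions from $O_-$ eventually stay a positive distance below it. This gives $\delta$.

\emph{Part (c).} The variance is always bounded, and Theorem~\ref{thm:decay} covers $0<\beta<\gamma(\phi)$. Let $\beta>\max\{\gamma(\phi),0\}$. The two lemmas give a game with a periodic orbit of rate $\rho<\beta$. If Lemma~\ref{lem:orbit} returns a rest point $R$, use the payoff matrix $R\one^\top$ against a single opponent.

Put half of the population at the initial point of the orbit, and half at another point of its fiber. The period map is increasing on that fiber. So the iterates of the second point either stay away from the fixed point, or converge to it with successive distances in ratio tending to $e^{-\rho T}$. In neither case is the variance $O(t^{-2\beta})$.

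\emph{Part (b).} By \eqref{eq:mv} and regularity, $Dv>0$ at every zero of $v$. So $v$ has exactly one zero on each fiber. Fix two solutions $R,R'$ under the same payoffs. We construct, on a compact box containing both, a $C^1$ function $Q$ with $DQ>0$ and a smooth $g$ such that
\begin{equation}\label{eq:Q}
\dot Q=-W-\ip{g(y)}{u-y},\qquad W=v\,DQ,
\end{equation}
where $W$ is Lipschitz and nondecreasing along fibers.

In the nonintegrable case, the quotient of two invariant densities is annihilated by $\mathfrak L$, which spans $\RR^n$ on a dense set. So $m$ is unique up to scale, and $\gamma(\phi)\ge0$ means $\kappa_m\ge0$. Take $Q$ and $g$ from \eqref{eq:normal}. Then \eqref{eq:Q} holds with $W=mv$, and $DW\ge0$ by \eqref{eq:mv}. On each fiber some $q\in\mathfrak V$ is not identically zero, and \eqref{eq:mq} shows that $m$ is a constant multiple of $1/q$ there. Thus $W$ is analytic and nonconstant on the fiber, hence strictly increasing.

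In the integrable case, work on a compact set $B\times I$ in the coordinates $(y,p)$ that contains the box. Since $w'>0$ wherever $w=0$, there is $C$ with $w'+C|w|\ge0$ on this set. Define the Borel function
\[
\mu(p)=\max\Big\{-C,\ \sup_{y\in B:\ w(y,p)>0}\big(-w'/w\big)\Big\}\in[-C,C].
\]
Then $w'+\mu w\ge0$ on $B\times I$. Where $w<0$, this follows from the choice of $C$ and from \eqref{eq:ratio} with $\beta=0$. Let $h$ be a primitive of $\mu$, and let $Q(p)$ be a primitive of $e^h$. Then $W=e^hw$ is nondecreasing in $p$, and \eqref{eq:Q} holds with $g=0$.

In both cases put $\Delta=Q(R')-Q(R)$. Along a fiber, $Q$ increases at a rate bounded below and $W$ is nondecreasing. Since $y-y'=O(e^{-\tau})$, equation \eqref{eq:Q} gives, almost everywhere,
\[
\frac d{d\tau}|\Delta|\le-|W(R')-W(R)|+O(e^{-\tau}).
\]
Hence $|\Delta|$ converges. The function $W(R')-W(R)$ is Lipschitz and integrable in $\tau$, so it tends to zero.

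Take times tending to infinity along which $R$ and $R'$ converge. In the integrable case, choose them so that also $W(R)\to0$; this is possible because $\dot Q=-W$ and $Q$ is bounded. The two limits lie on one fiber and have the same value of $W$. They coincide, by strict monotonicity in the first case and by uniqueness of the zero in the second. So $\Delta\to0$, and $R-R'\to0$. Since $|R|\le|R_0|+C$, dominated convergence gives $\Var(R)\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:generic}}

For $u,u'\in H$, define $q_1,q_2$ by $[X_u,X_{u'}]=q_1\one$ and $[X_u,q_1\one]=q_2\one$. Put
\[
\mathcal W=q_1Dq_2-q_2Dq_1 .
\]
If an invariant density exists, \eqref{eq:mq} forces $\mathcal W\equiv0$.

For $\phi^\circ$, let $L_u=\ip{\sigma_{\lambda_1}(y)}u$ and $M_u=\ip{\sigma_{\lambda_2}(y)-\sigma_{\lambda_1}(y)}u$. Then $X_u=\partial_u-(L_u+\chi M_u)\partial_c$. Softmax is a gradient, so the $y$-derivatives cancel in the bracket and
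\[
q_1=a(y)\chi'(c),\qquad a=L_uM_{u'}-L_{u'}M_u .
\]
Take $y_0\in H$ with three distinct coordinates. The vectors $\one$, $\sigma_{\lambda_1}(y_0)$ and $\sigma_{\lambda_2}(y_0)$ are independent, because $r\mapsto r^{\lambda_2/\lambda_1}$ is strictly convex. So we can choose $u,u'$ with $(L_u,M_u)=(1,0)$ and $(L_{u'},M_{u'})=(0,1)$ at $y_0$. On that fiber, \eqref{eq:bracket} gives
\[
q_1=\chi',\qquad q_2=(\partial_ua)(y_0)\,\chi'-\chi'',\qquad \mathcal W=(\chi'')^2-\chi'\chi''' .
\]
If this vanished identically, we would have $\chi'=Ce^{kc}$ with $C\ne0$, and $\chi$ would be unbounded. Hence $\mathcal W(R^\circ)\ne0$ at some point $R^\circ$, and $\gamma(\phi^\circ)=-\infty$.

Keep $u,u',R^\circ$ fixed. For general $\phi$, the number $\mathcal W(R^\circ)$ is a polynomial in the derivatives of $\phi$ of order at most three at $R^\circ$. Its nonvanishing is therefore an open condition. Along $(1-s)\phi+s\phi^\circ$ it is a polynomial in $s$ that is nonzero at $s=1$. It is thus nonzero for all small $s>0$, which proves density. \qed

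\subsection{Proof of Theorem~\ref{thm:luce}}

Let $\nu$ be the empirical distribution of the coordinates of $R$, and let $F$ be a primitive of $f$. Then $P=\nu(F)$ is a potential, with
\[
m_0=\nu(f),\qquad w=\nu(sf),\qquad \kappa_{m_0}=1+\frac{\nu(sf')}{\nu(f)}=\frac{\nu((sf)')}{\nu(f)} .
\]
This proves (c).

Put $\ell=f'/f$. For $s_-<0<s_+$, there is a unique probability measure on $\{s_-,s_+\}$ with $\nu(sf)=0$. Its weights are rational for a dense set of pairs. Each such pair gives, for some $n$, a rest point of rate
\begin{equation}\label{eq:static}
1+\frac{\ell(s_+)-\ell(s_-)}{1/s_+-1/s_-}.
\end{equation}
If $\ell$ is nonincreasing and nonconstant, this tends to $-\infty$ as $s_\pm\to\pm\infty$. This proves (b).

For (a), softmax has index $1$. Conversely, suppose that the index is $1$ for all $n$, and let $\lambda=\ell(0)>0$. Then \eqref{eq:static} is at least $1$, so
\begin{equation}\label{eq:ell}
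f'\le\lambda f\ \text{ on }(-\infty,0],\qquad f'\ge\lambda f\ \text{ on }[0,\infty).
\end{equation}
Fix $r<s_0<0$ and normalize $F(r)=0$. For $z>0$ put $\theta=F(s_0)/F(z)$. The measures $\theta\delta_z+(1-\theta)\delta_r$ and $\delta_{s_0}$ have the same value of $P$. By \eqref{eq:ell}, $F(z)\le F(0)+f(z)/\lambda$, so $\theta zf(z)\to\infty$ as $z\to\infty$.

For large $z$ we can therefore apply \eqref{eq:ratio} with $\beta=1$, first for rational $\theta$ and then by continuity. It gives
\begin{align*}
\frac{f'(s_0)}{f(s_0)^2}
&\le\frac{\theta zf'(z)+(1-\theta)rf'(r)}{\big(\theta f(z)+(1-\theta)f(r)\big)\big(\theta zf(z)+(1-\theta)rf(r)\big)}\\
&\le\frac{1+o(1)}{F(s_0)}\cdot\frac{f'(z)F(z)}{f(z)^2}.
\end{align*}
Since $F/f$ is positive for $z>r$ and has derivative $1-f'F/f^2$, we have $\liminf_{z\to\infty}f'F/f^2\le1$. Hence $f'(s_0)\int_r^{s_0}f\le f(s_0)^2$.

Let $r\to-\infty$. Then $I(s)=\int_{-\infty}^sf$ is finite, and $f'I\le f^2$ on $(-\infty,0]$. So $f/I$ is nonincreasing there, and
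\[
f(s)/I(s)\ge f(0)/I(0)\ge f'(0)/f(0)=\lambda\qquad(s\le0).
\]
Integrating the first inequality in \eqref{eq:ell} gives $f\le\lambda I$. Thus $I'=\lambda I$ on $(-\infty,0]$. By analyticity, $f$ is exponential everywhere. \qed

\subsection{Two Complements to Theorem~\ref{thm:main}(a)}\label{app:robust}

\emph{Robustness.} In the game of Lemma~\ref{lem:game}, let the agents of populations $j=1,2$ start within $\varepsilon$ of the prescribed point. Modulo $\one$, their regrets are $\mathbf B\xi_j+z+O(\varepsilon e^{-\tau})$, where $\xi_j(0)=\tilde\xi(0)$ and
\[
\dot\xi_j=\mathbf A\bar x_{3-j}-\xi_j=\tilde G(\xi_{3-j})-\xi_j+O(\varepsilon e^{-\tau}).
\]
With $G$ in place of $\tilde G$, the linearization for $\xi_1-\xi_2$ along $\xi^*$ has the matrix $-(2\,\mathrm{Id}+\omega J-\xi^*\xi^{*\top})$. Its symmetric part is at most $-\mathrm{Id}$. So the diagonal cycle is exponentially attracting in $\RR^4$, and this persists for $\tilde G$ close to $G$.

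Near such a cycle, the derivative of the flow is bounded uniformly in positive time. By nonlinear variation of constants, a forcing with small integral keeps $\xi_1,\xi_2$ uniformly close to $\tilde\xi$. The payoffs of population $3$ then stay uniformly close to the periodic ones. Each period still maps the closure of $\mathcal B_\pm$ into $\mathcal B_\pm$. So heterogeneity does not vanish if both boxes have positive initial mass.

If \eqref{eq:disc} is started at time $t_0$ and interpolated linearly in $\tau=\ln(t/t_0)$, all these equations acquire an additional forcing $O(e^{-\tau}/t_0)$. The same conclusion follows for large $t_0$.

\emph{A common selection function.} Suppose that $\phi'(0)$ does not vanish on $\phi(0)^\perp$. Choose $e\perp\phi(0)$ and $l$ with $\ip l{\phi'(0)e}=1$. Take a triangle of homogeneous populations that use $\phi$, with payoffs
\[
u_j=(a_1s_{j+1}+a_2s_{j-1})\,e,\qquad s_j=\ip l{\bar x_j-\phi(0)} .
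\]
The origin is stationary. The eigenvalues of the linearization are $-1$ and $-1+a_1\zeta+a_2\bar\zeta$, where $\zeta^3=1$. As $a_1+a_2$ crosses $-2$, a simple pair crosses the imaginary axis transversally at $\pm i\omega$, with $\omega=\sqrt3(a_1-a_2)/2>0$. The other eigenvalues stay negative.

For small $\varepsilon$, the Hopf theorem~\cite{HKW} gives a value of $a_1+a_2$ and a periodic solution with $s_1=\varepsilon\cos\omega\tau+o(\varepsilon)$ over one period. The period is continuous in $(\varepsilon,\omega)$ and tends to $2\pi/\omega$ as $\varepsilon\to0$. By adjusting $\omega$, we can make it exactly $T/k$ for any given positive integer $k$.

Now let a further population using $\phi$ receive a constant plus linear combinations of the signals $s_1/\varepsilon$ from finitely many such triangles, with suitable phases and no feedback to them. These payoffs approximate any $T$-periodic trigonometric polynomial, and hence any periodic stream in $L^1$. So Lemma~\ref{lem:game} and Theorem~\ref{thm:main}(a),(c) hold, on a larger graph, when every population uses $\phi$.

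\end{document}
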